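# Private Synthetic Data versus Resampling: Tight Bounds in Earthmover Distance

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A natural yardstick for synthetic data is a resample of the source, drawn with no regard for privacy. We ask how close a differentially private synthesizer can come to this yardstick on every data set of $n$ records. We compare expected earthmover distances and allow an additive error of $n^{-2}$ times the diameter.

We determine the best ratio up to absolute constants, for $\epsilon\le1$ and $n/\ln n$ at least a constant times the square of the ratio. Under $\epsilon$-differential privacy it is $\sqrt{(q+\ln n)/\epsilon}$ in every compact metric space whose doubling dimension $q$ is attained at a scale of at least $1/n$ of its diameter. Under $(\epsilon,\delta)$-differential privacy, with $m\ge128$ attributes and $e^{-m}\le\delta\le n^{-2}$, it is $m^{1/6}\ln^{1/3}(1/\delta)/\sqrt\epsilon$ for bounded real attributes under Euclidean distance. For Boolean attributes under Hamming distance it is $m^{1/5}\ln^{3/10}(1/\delta)/\sqrt\epsilon$.

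The comparison comes from [19], where private synthesis was found able to beat resampled census data. Our lower bounds show how far that finding can be turned into a guarantee. The matching algorithms are not claimed to be efficient.

## 1. INTRODUCTION

An agency that holds $n$ records, and is indifferent to their privacy, can produce synthetic data by drawing $n$ of them with replacement. The error of this procedure adapts to the data. It is small when the records are clustered or low dimensional, and zero when they all coincide. Up to a factor of two, no other way of fitting a model and drawing $n$ independent points from it is more accurate (Section 2.2).

The manuscript *Synthetic Data via Differential Privacy* [19] points out that a private synthesizer need not pay for this sampling variance. A resampled count of $k$ records is off by about $\sqrt k$, while the noise added for privacy does not grow with $k$. Its Figure 5 compares private synthesis with resampling under an approximation to the earthmover distance, and on four dimensional commute data the private method can come out ahead of the alternate census releases.

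We study what remains of this comparison when it must hold for every data set. Call a synthesizer $\kappa$-*competitive* if its expected error is always at most $\kappa$ times that of resampling, plus $n^{-2}$. We find the smallest $\kappa$ that privacy permits.

### 1.1 Related Work

Most work on private synthesis in earthmover distance bounds the worst error over a class of data sets. Boedihardjo et al. [2] and He et al. [10] obtain the rate $(\epsilon n)^{-1/m}$ on the cube in fixed dimension $m\ge2$. The method of [10] is close to the direct synthesis of [19]. He [9] and Zare Moayedi et al. [20] give guarantees in terms of intrinsic dimension. A bound for a class does not compare the private and non-private errors on a particular member of it.

The closest work is that of Feldman et al. [5], whose guarantees do hold instance by instance. They compete with the best private algorithm for a neighborhood of the input distribution, within polylogarithmic factors on the line and in the plane. In $m$ dimensions their overhead is polynomial in $m$, and they ask for better algorithms there. Our benchmark is different, being non-private. We know of no earlier bound for it that is tight in the dimension.

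Several of our tools are borrowed. Theorem 3 is a packing argument in the style of [8]. Theorem 4 uses fingerprinting [3], with the Beta prior of [18] and the duplication of records from [17]. Peter et al. [16] also apply fingerprinting to tight clusters. Depth-independent refinement appears in [19] and [21], geometrically varying thresholds and budgets in [6], and greedy selection by local radius in [14]. Finding clusters in a random projection and averaging them in the original space is standard in private clustering [1, 7, 15].

### 1.2 Contributions

Write $L=\ln(1/\delta)$ and scale the domain to diameter one. The best competitive ratios, up to absolute constants, are as follows.

| Privacy | Domain | Best ratio | Theorems |
|---|---|---|---|
| $\epsilon$ | any compact space of doubling dimension $q$ | $\sqrt{(q+\ln n)/\epsilon}$ | 3, 7 |
| $(\epsilon,\delta)$ | $[0,1]^m$, Euclidean | $m^{1/6}L^{1/3}/\sqrt\epsilon$ | 4, 8 |
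| $(\epsilon,\delta)$ | $\{0,1\}^m$, Hamming | $m^{1/5}L^{3/10}/\sqrt\epsilon$ | 4, 8 |

Each row assumes $\epsilon\le1$ and $n\ge C\kappa^2\ln n$, where $\kappa$ is the ratio shown and $C$ is an absolute constant. The first lower bound needs the dimension to be attained at a radius of at least $1/n$. The other two rows assume $m\ge128$ and $e^{-m}\le\delta\le n^{-2}$.

The first row is the privacy model of [19]. For a hierarchy with branching factor $b$ and diameters that halve at each level, it gives $\sqrt{\ln(bn)/\epsilon}$ at any depth. For either cube it gives $\sqrt{(m+\ln n)/\epsilon}$. Allowing $\delta>0$ lowers the exponent of $m$, and by different amounts for the two cubes.

### 1.3 Overview of Techniques

The hard data sets contain a tight cluster of $k$ records, far from all the others. Resampling misplaces about $\sqrt k$ of them. A private algorithm that cannot find the cluster misplaces a constant fraction. A looser cluster is harder to find, but also costs more to resample, and balancing these effects gives the exponents.

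For the upper bounds, we first show that in any metric space the average distance to the $k$th nearest record is $O(\sqrt k)$ times the resampling error. We then privately partition the domain into cells that resolve populations of logarithmic size. This settles the pure case.

In high dimension we partition a random projection, and must then locate the cells in the original space. A single cell has too few records for this, so we merge cells into blocks and release one noisy point per block. With noise scaled to the radius of a block, our calculation would give $m^{1/4}$ for both cubes. Instead we average the cell means using weights that are *already public*, as in a stratified survey. A record can then move the average only in proportion to the radius of its own cell. This smaller noise matches the lower bounds.

### 1.4 Paper Outline

Section 2 gives definitions and two inequalities about resampling. Section 3 proves the lower bounds. Section 4 develops the partition and the upper bound for pure privacy, and Section 5 adds stratified averaging. Section 6 lists open questions.

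## 2. TECHNICAL PRELIMINARIES

Throughout, $0<\epsilon\le1$ and $n\ge30$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. The domain $(D,\mathrm{dist})$ is a compact metric space of diameter one. We identify a data set $X\in D^n$ with the uniform distribution $\mu$ on its records, and write $\operatorname{avg}_x$ for the average over records. Repeated records count separately. Balls are closed unless stated otherwise. For real $0<k\le n$, let $r_k(z)$ be the least radius of a ball about $z$ holding at least $k$ records.

The *dimension* of a space is the logarithm of the largest number of points that lie in a ball of some radius $r$ and are pairwise more than $r/2$ apart. This is the doubling dimension up to a constant factor. In dimension at most $q$, a ball of radius $r$ is covered by $e^{jq}$ balls of radius $2^{-j}r$.

The *solid cube* is $[0,m^{-1/2}]^m$ with $p=1$, and the *Boolean cube* is $\{0,m^{-1/2}\}^m$ with $p=2$. In both, $\mathrm{dist}(x,y)=\|x-y\|_2^p$. These are the Euclidean and Hamming distances, scaled to diameter one.

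### 2.1 Differential Privacy

**Definition 1.** *A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private if, for all $X,X'\in D^n$ differing in one record and all events $S$,*
$$\Pr[M(X)\in S]\le e^\epsilon\Pr[M(X')\in S]+\delta .$$

We omit $\delta$ when it is zero. An algorithm that is $\epsilon$-private in the sense of [19] is $2\epsilon$-private in this sense. We use the following standard facts [4].

- Privacy parameters add under composition.
- A change of $g$ records is protected with parameters $(g\epsilon,\,ge^{g\epsilon}\delta)$.
- Laplace noise of scale $2/\epsilon$ makes the counts of a partition $\epsilon$-private.
- If one record changes every score by at most one, then choosing an outcome with probability proportional to $\exp(\beta\cdot\text{score})$ is $2\beta$-private [13].
- For $\epsilon<1$, two spherical Gaussians whose means are at most $\Delta$ apart satisfy the inequality of Definition 1 if their common standard deviation exceeds $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.

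### 2.2 Resampling

For a signed measure $\nu$ of total mass zero, let $\|\nu\|$ be the supremum of $\int\phi\,d\nu$ over 1-Lipschitz $\phi$. The earthmover distance is $W(\mu,\nu)=\|\mu-\nu\|$, which is also the least cost of transporting $\mu$ to $\nu$. Let $X^*=(Z_1,\dots,Z_n)$ be independent draws from $\mu$, and put $R(X)=\mathbf E\,W(X,X^*)$. We often write just $R$.

**Definition 2.** *A synthesizer $M$ maps data sets to distributions on $D$. For $\kappa\ge1$, it is $\kappa$-competitive if for all $X\in D^n$,*
$$\mathbf E\,W(X,M(X))\le\kappa R(X)+n^{-2}.$$

Suppose $Y$ consists of $n$ independent draws from any distribution $\nu$. Coupling each draw optimally with one of the $Z_i$ shows that
$$|\mathbf E\,W(X,Y)-R|\le W(\mu,\nu).$$
Convexity gives $W(\mu,\nu)\le\mathbf E\,W(X,Y)$, so $\mathbf E\,W(X,Y)\ge R/2$, as claimed in the introduction. The same inequality shows that we can turn an output distribution into $n$ records at the price of adding one to $\kappa$.

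### 2.3 Two Costs of Resampling

Let $S$ be a sum of independent centered terms, each at most $b$ in absolute value, with total variance $V$. Then $\mathbf ES^4\le b^2V+3V^2$, and Hölder's inequality gives
$$\mathbf E|S|\ge\frac{V^{3/2}}{(\mathbf ES^4)^{1/2}}\ge\frac{V}{\sqrt{b^2+3V}}.\tag{1}$$

The first lemma bounds the cost of blurring each record among $k$ others.

**Lemma 1.** *For $0<k\le n/2$, we have $\operatorname{avg}_x r_k(x)\lesssim\sqrt k\,R$.*

*Proof.* The left side is zero for $k\le1$. For $k>1$, call a record $x$ *crowded* if $r_{k/16}(x)<r_k(x)/3$. Scan the crowded records in decreasing order of $r_k$. Keep each one unless it lies in the open ball of radius $r_k(y)$ about a record $y$ already kept. Such a ball holds fewer than $k$ records, so
$$\sum_{x\text{ crowded}}r_k(x)\le k\sum_{y\text{ kept}}r_k(y).$$

For kept $y$, let $\phi_y(z)=\max(0,\,r_k(y)/2-\mathrm{dist}(z,y))$. Two kept records $y,y'$ are at least $(r_k(y)+r_k(y'))/2$ apart, so every signed sum $\sum_y\pm\phi_y$ is 1-Lipschitz. Hence
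$$nR\ge\sum_y\mathbf E|S_y|,\qquad\text{where } S_y=\sum_i\big(\phi_y(Z_i)-\mathbf E\phi_y(Z_i)\big).$$

Fix $y$ and write $r=r_k(y)$. The function $\phi_y$ is at least $r/6$ on at least $\lceil k/16\rceil$ records, and vanishes on at least half of all records. So $S_y$ has variance $V\ge\lceil k/16\rceil r^2/72$. By (1) with $b=r/2$, we get $\mathbf E|S_y|\ge\sqrt{V/21}\ge c\,r\sqrt k$.

The crowded records therefore contribute at most $C\sqrt kR$ to the average, and
$$\operatorname{avg}_x r_k(x)\le3\operatorname{avg}_x r_{k/16}(x)+C\sqrt k\,R.$$
Induction gives the bound $4C\sqrt kR$. □

The second lemma bounds the cost of perturbing counts. Its proof is the usual symmetrization and contraction argument [12].

**Lemma 2.** *Split the records into nonempty groups, with sizes $n_f$ and uniform distributions $\mu_f$. If the $\eta_f$ are independent and symmetric, and $|\eta_f|\le b\sqrt{n_f}$, then*
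$$\mathbf E\Big\|\sum_f\eta_f(\mu_f-\mu)\Big\|\le4bnR.$$

*Proof.* Write $[z]$ for the unit mass at $z$, and let the $\xi_i$ and $\xi_f$ be independent random signs. For a second resample $(Z_i')$, the sum $\sum_i\xi_i([Z_i]-[Z_i'])$ has the law of $\sum_i([Z_i]-[Z_i'])$, so its expected norm is at most $2nR$.

Let $S_f$ be the sum of the $\xi_i$ over the draws from group $f$. Applying Jensen's inequality three times,
$$2nR\ge\mathbf E\Big\|\sum_i\xi_i([Z_i]-\mu)\Big\|\ge\mathbf E\Big\|\sum_fS_f(\mu_f-\mu)\Big\|\ge\mathbf E\Big\|\sum_f\xi_f\,\mathbf E|S_f|\,(\mu_f-\mu)\Big\|.$$
The first step averages over the $Z_i'$, and the second averages each $Z_i$ within its group. The third uses the fact that $(S_f)$ has the same joint law as $(\xi_f|S_f|)$.

By (1), $\mathbf E|S_f|\ge\sqrt{n_f}/2$. The quantity $\mathbf E\|\sum_f\xi_fa_f(\mu_f-\mu)\|$ is even and convex in each $a_f$, and so is nondecreasing in $|a_f|$. Conditioning on the values $|\eta_f|\le2b\,\mathbf E|S_f|$ finishes the proof. □

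## 3. LOWER BOUNDS

Under pure privacy, a cluster of identical records is already hard to find.

**Theorem 3.** *Suppose some ball of radius $r\ge1/n$ in $D$ contains $e^q$ points that are pairwise more than $r/2$ apart, and $n\ge(q+\ln n)/\epsilon$. Then every $\epsilon$-private, $\kappa$-competitive synthesizer has $\kappa\ge c\sqrt{(q+\ln n)/\epsilon}$.*

*Proof.* Let $k=\lceil576\kappa^2\rceil$. If $k>n$ we are done. Otherwise call the points $y_1,y_2,\dots$, and let $X_j$ hold $k$ copies of $y_j$ and $n-k$ copies of $y_1$. Then $R(X_j)\le2r\sqrt k/n$.

Distinct $X_j$ are more than $kr/(2n)$ apart, so the sets $E_j=\{\nu:W(X_j,\nu)\le kr/(4n)\}$ are disjoint. Since $n^{-2}\le r/n$, Markov's inequality gives
$$\Pr[M(X_j)\notin E_j]\le8\kappa/\sqrt k+4/k<1/2.$$
Group privacy gives $\Pr[M(X_1)\in E_j]\ge e^{-\epsilon k}/2$. Summing over $j$ yields $e^{\epsilon k}\ge e^q/2$.

Now repeat the construction with $r=1$ and two points at distance one. Here $R(X_1)=0$, and every member of $E_2$ is at least $3/(4n)$ from $X_1$. Thus $n^{-2}\ge(e^{-\epsilon k}/2)\cdot3/(4n)$, or $e^{\epsilon k}\ge3n/8$.

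Multiplying the two bounds gives $e^{2\epsilon k}\ge3ne^q/16\ge\sqrt n\,e^q$. Hence $k\ge(q+\ln n)/(4\epsilon)$. □

**Remark:** In a complete $b$-ary hierarchy, put two leaves at distance $2^{-j}$ if their deepest common ancestor has depth $j$. The dimension is then $\ln b$, attained at the root. Both cubes have dimension at most $m\ln5$. For a lower bound, choose greedily among bit strings of weight at most $m/2$. Hoeffding's inequality gives at least $e^{m/8}/2$ strings that pairwise differ in more than $m/4$ places. These serve in Theorem 3 with $r=1/2$ in the Boolean cube and $r=1$ in the solid cube.

When $\delta>0$, a point repeated $CL/\epsilon$ times can be published exactly, so the cluster must have some spread. Define
$$\kappa_p=\sqrt{L/\epsilon}\;(m/L)^{p/(4p+2)}.$$
For $p=1$ and $p=2$ these are the last two ratios in Section 1.2.

**Theorem 4.** *Let $D$ be the solid or the Boolean cube, with $m\ge128$, $e^{-m}\le\delta\le n^{-2}$ and $n\ge24\kappa_p^2$. Then every $(\epsilon,\delta)$-private, $\kappa$-competitive synthesizer has $\kappa\ge c\kappa_p$.*

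*Proof.* Set
$$\lambda=\min\Big(\frac L2,\frac m{128}\Big),\quad u=\Big\lfloor\Big(\frac m{128\lambda}\Big)^{\frac p{2p+1}}\Big\rfloor,\quad g=\Big\lfloor\frac\lambda\epsilon\Big\rfloor,\quad k=ug,\quad a=\frac{32\lambda u^2}m .$$
Then $\lambda,u,g\ge1$ and $a\le u^{-1/p}/4$. Since $L/128\le\lambda\le L$, we also have $c\kappa_p^2\le k\le\kappa_p^2\le n/24$.

Draw $\theta_1,\dots,\theta_m$ independently from $\mathrm{Beta}(a,a)$. Given $\theta$, draw rows $z_1,\dots,z_u\in\{0,1\}^m$ with independent entries of mean $\mathbf Ez_{ij}=\theta_j$. The data set $X$ holds $g$ copies of each point $x_i=z_i/\sqrt m$, and $n-k$ copies of the origin.

*Resampling is accurate.* Let $N_i$ count the draws that select one of the $g$ copies made from row $i$. For a 1-Lipschitz $\phi$ with $\phi(0)=0$, the totals of $\phi$ over $X^*$ and $X$ differ by
$$\sum_i(N_i-g)\big(\phi(x_i)-\phi(x_1)\big)+\Big(\sum_iN_i-k\Big)\phi(x_1).$$
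Hence $nR(X)\le\sqrt g\sum_i\mathrm{dist}(x_i,x_1)+\sqrt k$.

We have $\mathbf E\,\theta_j(1-\theta_j)=a/(4a+2)\le a/2$, so two rows differ in an expected fraction at most $a$ of their entries. Thus $\mathbf E\,\mathrm{dist}(x_i,x_1)\le a^{p/2}\le u^{-1/2}$, and
$$n\,\mathbf E R(X)\le2\sqrt k.\tag{2}$$

*A synthesizer estimates the mean row.* Let $\bar z$ be the mean of the rows. Let $v$ be $n\sqrt m/k$ times the mean of $M(X)$, clipped to $[0,1]^m$. In both cubes $\mathrm{dist}(x,y)\ge\|x-y\|_1/\sqrt m$, and so
$$n\,W(X,M(X))\ge k\,\|\bar z-v\|_1/m.\tag{3}$$
As a function of the rows, $v$ is $(\lambda,\delta')$-private, where $\delta'=ge^\lambda\delta\le g\sqrt\delta\le g/n\le1/(24u)$.

*Privacy limits the estimate.* Define
$$U_i=\sum_j(v_j-\tfrac12)(z_{ij}-\theta_j),\qquad V=\sum_j\theta_j(1-\theta_j).$$
Let $U_i'$ be the same sum as $U_i$, but with $v$ computed after row $i$ is replaced by zeros. Given $\theta$, that version of $v$ is independent of $z_i$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives $\mathbf E[e^{U_i'/u}\mid\theta]\le e^{V/(4u^2)}$.

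Put $\tau=\lambda u+V/(4u)$. For $s\ge0$ we get $e^\lambda\Pr[U_i'>\tau+s\mid\theta]\le e^{-s/u}$, and integrating over $s$,
$$e^\lambda\,\mathbf E[(U_i'-\tau)_+\mid\theta]\le u.$$

Given $\theta$ and all the rows, $(U_i-\tau)_+$ is a function of $v$ bounded by $H=\frac12\sum_j|z_{ij}-\theta_j|$. By privacy its expectation is at most $e^\lambda$ times that of $(U_i'-\tau)_+$, plus $\delta'H$. As $\mathbf E[H\mid\theta]=V$, this gives $\mathbf E[U_i\mid\theta]\le\tau+u+\delta'V$. Summing over $i$ and using $\mathbf EV\le am/2$,
$$\sum_i\mathbf EU_i\le2\lambda u^2+\tfrac7{24}\mathbf EV\le\tfrac1{16}am+\tfrac7{48}am\le\tfrac14am.\tag{4}$$

*The estimate is inaccurate.* Given the rows and $v$, the mean of $\theta_j$ is $(a+u\bar z_j)/(2a+u)$. So $\sum_i(z_{ij}-\theta_j)$ and $2a(\theta_j-\frac12)$ have the same conditional mean, and (4) becomes
$$\mathbf E\sum_j(v_j-\tfrac12)(\theta_j-\tfrac12)\le m/8.$$
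On the other hand, since $a\le1/4$,
$$\mathbf E\sum_j(\bar z_j-\tfrac12)(\theta_j-\tfrac12)=\frac m{4(2a+1)}\ge m/6.$$
Subtracting, and using $|\theta_j-\frac12|\le\frac12$, gives $\mathbf E\|\bar z-v\|_1\ge m/12$.

With (2) and (3), competitiveness now requires $k/12\le2\kappa\sqrt k+1/n$. Hence $\kappa\ge\sqrt k/48$. □

## 4. ADAPTIVE PARTITIONS

We now work in a compact space $(\Omega,d)$ of diameter at most one and dimension at most $q$. It will be either $D$ itself or the range of a projection.

The algorithm maintains a public function $h$, intended to be a radius about each point within which many records lie. Each round shrinks $h$ where it is much too large, by choosing a family of disjoint, well populated balls. Disjointness makes the whole family as cheap in privacy as a single choice. The population threshold halves in each of the later rounds, so their privacy costs form a geometric series.

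Given a failure probability $\gamma$ and a large absolute constant $C_0$, set
$$T=\lceil2\log_2n\rceil,\quad\Lambda=C_0\big(q+\ln(n/\gamma)\big),\quad t=128\Lambda/\epsilon,\quad K_l=\min(2^lt,\,n/2).$$
*Level $j$* is the set of $z$ with $2^{-j}\le h(z)<2^{1-j}$. Figure 1 gives the algorithm. Unspecified choices and ties are resolved without looking at the data.

```
Algorithm Partition(X)
h ← the constant function 1.
For l = T−1, ..., 0:
    Y ← union over j of a maximal subset of level j whose
        points are pairwise more than 2^(−j)/64 apart.
    For y in Y, let B_y be the ball of radius h(y)/16 about y.
    Among the sets S ⊆ Y whose balls are disjoint, draw one with
        probability ∝ exp( (4Λ/K_l) · Σ_{y∈S} (|X ∩ B_y| − K_l/2) ).
    For all z at once, h(z) ← min( h(z), min_{y∈S} [d(z,y) + h(y)/16] ).
F ← ∅.
For j = 4T, ..., 0:
    While some z in level j is farther than 4h(z) from all of F, add z to F.
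Send each z to its nearest center f(z) in F; this defines the cells.
For f in F, w_f ← max(1, n_f + Laplace(8/ε)), where n_f counts the cell of f.
Return h, F and the weights w.
```
Figure 1: Adaptive Partition

The function $h$ is always 1-Lipschitz and lies between $16^{-T}$ and $1$. In particular, all the sets chosen are finite.

**Lemma 5.** *If $n\ge tT$, then Partition is $\epsilon/2$-private. With probability at least $1-\gamma$ its run is* good*, meaning that $n_f\ge t/4$ and $|w_f-n_f|\le t/16$ for all $f\in F$, and that for all $z\in\Omega$,*
$$d(z,f(z))\le4h(z),\qquad h(z)\le\max\Big(n^{-4},\ 32\max_{l<T}4^{-l}r_{K_l}(z)\Big).\tag{5}$$

*Proof.* The balls of $S$ are disjoint, so one record changes their total count by at most one. The rounds therefore cost
$$\sum_l\frac{8\Lambda}{K_l}\le8\Lambda\Big(\frac2t+\frac{2T}n\Big)\le\frac{32\Lambda}t=\frac\epsilon4.$$
The weights cost another $\epsilon/4$.

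For accuracy, we maintain the invariant that the ball of radius $h(z)$ about any $z$ holds at least $t/4$ records. This is true at the start. When it holds, level $j$ is covered by $n$ balls of radius $2^{1-j}$, and hence by $ne^{8q}$ balls of radius $2^{-j}/128$. So $|Y|\le(4T+1)ne^{8q}$.

Consider a round with threshold $K$, and fix $y\in Y$.

- Suppose $B_y$ holds at most $K/4$ records. Deleting $y$ is an injection on the families that contain it, and multiplies their probability by at least $e^\Lambda$. So $\Pr[y\in S]\le e^{-\Lambda}$.
- Suppose $B_y$ holds at least $K$ records. Adding $y$ is an injection on the families whose balls all miss $B_y$, and multiplies their probability by at least $e^{2\Lambda}$. So $B_y$ misses every chosen ball with probability at most $e^{-2\Lambda}$.

Assume that neither event occurs for any $y$. Every chosen ball then holds at least $t/4$ records, which preserves the invariant.

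Next take any $z$ with $r_K(z)\le h(z)/32$. Some $y\in Y$ lies within $h(z)/64$ of $z$, so $h(y)$ is between $\frac{63}{64}h(z)$ and $\frac{65}{64}h(z)$. Thus $B_y$ contains the ball of radius $h(z)/32$ about $z$, holds at least $K$ records, and meets a chosen ball $B_{y'}$. Then $d(y,y')\le(h(y)+h(y'))/16$, and the Lipschitz property gives $h(y')\le\frac{17}{15}h(y)$. The new value at $z$ is at most
$$\frac{h(z)}{64}+\frac{h(y)+2h(y')}{16}\le\frac{h(z)}4 .$$
So for every $z$, the round leaves a value of at most $\max(32r_K(z),\,h(z)/4)$. Iterating gives the second part of (5).

The first part of (5) holds by the construction of $F$. If $f$ was added before $f'$, then $h(f)<2h(f')$, so $d(f,f')>2\max(h(f),h(f'))$. Each cell therefore contains the ball of radius $h(f)$ about its center, and $n_f\ge t/4$. In particular $|F|\le n$.

Each Laplace variable exceeds $t/16$ in absolute value with probability $e^{-\Lambda}$. The total failure probability is at most $\big(T(4T+1)ne^{8q}+n\big)e^{-\Lambda}\le\gamma$. □

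On a good run, $\frac34n_f\le w_f\le\frac54n_f$. We now compare the partition with resampling in the original domain.

**Lemma 6.** *Let $p\in\{1,2\}$. Map $X\in D^n$ into $\Omega$ so that $d(x,x')^p\le\mathrm{dist}(x,x')$ for all records, and run Partition on the images. On a good run,*
$$\operatorname{avg}_xh(x)^p\lesssim\sqrt t\,R+n^{-4}.\tag{6}$$
*There is also a random variable $N\ge0$ with $\mathbf E[N\mathbf 1_{\rm good}]\le\sqrt tR$ and the following property. On a good run, for any points $y_f\in D$, the distribution $\nu\propto\sum_fw_f[y_f]$ satisfies*
$$W(X,\nu)\le N+2\operatorname{avg}_x\mathrm{dist}(x,y_{f(x)}).\tag{7}$$

*Proof.* The $p$th power of $r_K(x)$ measured in $\Omega$ is at most $r_K(x)$ measured in $D$. So (5) and Lemma 1 bound the left side of (6) by $n^{-4}+C\sum_l4^{-l}\sqrt{2^lt}\,R$.

Let $w=\sum_fw_f\ge3n/4$, let $\mu'=\sum_f(w_f/w)\mu_f$, and put $N=W(\mu,\mu')$. Since $\sum_fn_f(\mu_f-\mu)=0$,
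$$\mu'-\mu=\frac1w\sum_f(w_f-n_f)(\mu_f-\mu).$$
Condition on cells that all have $n_f\ge t/4$. Apply Lemma 2 with $b=\sqrt t/8$ to the Laplace variables, each replaced by zero if it exceeds $t/16$ in absolute value. This gives the bound on $N$.

Finally, $\mu'$ gives each record mass at most $2/n$. Moving record $x$ to $y_{f(x)}$ turns $\mu'$ into $\nu$, which proves (7). □

**Theorem 7.** *Let $D$ have dimension at most $q$, let $\kappa_0=\sqrt{(q+\ln n)/\epsilon}$, and suppose $n\ge C\kappa_0^2\ln n$. Then some $\epsilon$-private synthesizer is $O(\kappa_0)$-competitive.*

*Proof.* Run Partition with $\Omega=D$ and $\gamma=n^{-2}/2$, so that $t\lesssim\kappa_0^2$ and $n\ge tT$. Output $\nu$ with $y_f=f$. By (5), (6) and (7) with $p=1$, good runs contribute $O(\sqrt tR+n^{-4})$ to the expected error. Other runs contribute at most $\gamma$. The additive terms total at most $n^{-2}$, since $n$ exceeds a large constant. □

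## 5. STRATIFIED SYNTHESIS

Let $D$ be one of the two cubes. We first reduce the dimension to $m'=\lceil CL\rceil$. Let $G$ be an $m'\times m$ matrix with independent $N(0,1/m')$ entries. By the Johnson–Lindenstrauss lemma in its Gaussian form [11], $G$ preserves the length of any fixed vector within a factor of two, except with probability $2e^{-cm'}$.

Let $\Omega$ be the Euclidean ball of radius $1/2$ in $\mathbb R^{m'}$, which has dimension at most $q=m'\ln5$. Map each $x\in D$ to the point of $\Omega$ nearest $Gx/4$. We apply $d$, $h$, $f$ and $r_k$ to records through this map.

Fix any $n+1$ points of $D$, and take a union bound over all pairs from these points and the origin. Since $L\ge2\ln n$, with probability at least $1-\delta/6$ no point is moved by the clipping to $\Omega$, and all pairs satisfy
$$\|x-x'\|_2/8\le d(x,x')\le\|x-x'\|_2.\tag{8}$$

Run Partition with $\gamma=\delta/6$, so that $t=\Theta(L/\epsilon)$. For a large absolute constant $C_1$, set
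$$k=t\,(m/L)^{p/(2p+1)}=\Theta(\kappa_p^2),\qquad\sigma=C_1\sqrt L/(\epsilon k).$$

Each cell is given an approximate median radius $\rho_f$ from $\{1,\frac12,\frac14,\dots,4^{-T}\}$. The score of a radius $\rho$ is the smaller of two counts: the records of the cell within $\rho$ of $f$, and those farther than $\rho/2$ from $f$. For the smallest radius we use the first count alone.

The *core* of a cell consists of its records within $\rho_f$ of $f$. Let $\bar x_f$ be their mean in the original space $\mathbb R^m$, or the origin if there are none. Figure 2 gives the algorithm, in which $w(B)$ denotes the total weight of a set $B$ of centers.

```
Algorithm Stratify(X)
1. Draw G, and run Partition on the images of the records.
2. For f in F, draw ρ_f with probability ∝ exp(ε · score / 16).
3. For f in F, let s(f) be the least radius of a ball about f whose
       centers have total weight at least k (or 1 if there is none).
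   Scan F in increasing order of s, making f a leader if it is
       farther than 2s(f) from every earlier leader.
   Group the centers into blocks by nearest leader.
4. For each block B:
       ρ_B ← (twice the w-weighted average of ρ_f^p over B)^(1/p).
       B'  ← { f in B : ρ_f ≤ ρ_B }.
       x̄_B ← the w-weighted average of x̄_f over B'.
       y_B ← the point of D nearest to x̄_B + N(0, (σρ_B)² I).
5. Return the distribution with mass ∝ w(B) at each y_B.
```
Figure 2: Stratified Synthesis

**Theorem 8.** *Let $D$ be the solid or the Boolean cube, with $e^{-m}\le\delta\le n^{-2}$ and $n\ge C\kappa_p^2\ln n$. Then Stratify is $(\epsilon,\delta)$-private and $O(\kappa_p)$-competitive.*

*Proof.* The assumptions give $t\le k\le n/4$ and $n\ge tT$. Fix $X$ and a data set $X'$ differing from it in one record. Call the results of steps 1–3, including $G$, the *transcript*. A transcript is *good* if (8) holds on $X\cup X'$, the partition is good for $X$, and every $\rho_f$ has score at least $n_f/4$ on $X$.

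*Good transcripts.* The smallest candidate radius that captures half of a cell has score at least $n_f/2$. Given a good partition, step 2 therefore fails with probability at most $n(2T+1)e^{-\epsilon t/256}\le\delta/6$. So on input $X$, the transcript is good with probability at least $1-\delta/2$.

In a good transcript, each core has at least $n_f/4\ge w_f/5$ records, and in particular at least two. Two leaders $f,f'$ are more than $2\max(s(f),s(f'))$ apart, so the block of a leader $f$ contains every center within $s(f)$ of it. With Markov's inequality this gives
$$w(B')\ge w(B)/2\ge k/2.$$

*Privacy.* One record affects the scores of at most two cells, so step 2 is $\epsilon/4$-private. Step 3 uses only earlier outputs. The transcript is therefore $3\epsilon/4$-private.

Fix a good transcript. Passing from $X$ to $X'$ removes at most one record from a core and then adds at most one to a core. By (8), any two points of $X\cup X'$ in the core region of $f$ are within $16\rho_f$ of each other in $\mathbb R^m$. So each of the two changes moves a single $\bar x_f$ by at most $80\rho_f/w_f$. This affects $\bar x_B$ only if $f\in B'$, and then moves it by at most
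$$\frac{w_f}{w(B')}\cdot\frac{80\rho_f}{w_f}\le\frac{160\rho_B}k .$$
The weights do not change, because they belong to the transcript.

The concatenation of the vectors $\bar x_B/\rho_B$ thus moves by at most $320/k$. For large $C_1$, step 4 satisfies the inequality of Definition 1 with parameters $(\epsilon/4,\delta/2)$.

Write $P_X(\tau)$ for the probability of an output event on input $X$, given transcript $\tau$. Write $\mathbf E_X$ for the average over transcripts generated from $X$. Then
$$\mathbf E_XP_X(\tau)\le\frac\delta2+e^{\epsilon/4}\,\mathbf E_XP_{X'}(\tau)+\frac\delta2\le e^\epsilon\,\mathbf E_{X'}P_{X'}(\tau)+\delta .$$

*The cost of merging cells.* Fix a good transcript and a record $x$, and let $r=r_{2k}(x)$. Each record $x'$ within $r$ of $x$ has $h(x')\le h(x)+r$. By (5), its center is within $5r+8h(x)$ of $f(x)$. These centers have total weight at least $\frac34\cdot2k$, so $s(f(x))\le5r+8h(x)$. The leader $\ell(x)$ of the block containing $x$ therefore satisfies
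$$d(x,\ell(x))\le4h(x)+2s(f(x))\le10\,r_{2k}(x)+20\,h(x).$$

Suppose a block $B$ has $n_B$ records and leader $\ell$. The point $\bar x_B$ is a convex combination of these records, with each coefficient at most $5/w(B')\le14/n_B$. Any two of them satisfy $\|x-x'\|_2\le8(d(x,\ell)+d(x',\ell))$. Convexity then gives
$$\sum_{x\text{ in }B}\|x-\bar x_B\|_2^p\lesssim\sum_{x\text{ in }B}d(x,\ell)^p.$$
Write $B(x)$ for the block of $x$. Summing over blocks, and using (8), Lemma 1 and (6),
$$\operatorname{avg}_x\|x-\bar x_{B(x)}\|_2^p\lesssim\sqrt k\,R+n^{-4}.\tag{9}$$

*The cost of noise.* Unless $\rho_f=4^{-T}$, at least $n_f/4$ records of the cell are farther than $\rho_f/2$ from $f$. By the definition of $\rho_B$, followed by (5) and (6),
$$\operatorname{avg}_x\rho_{B(x)}^p\lesssim\operatorname{avg}_x\rho_{f(x)}^p\lesssim\operatorname{avg}_xd(x,f(x))^p+n^{-4}\lesssim\sqrt t\,R+n^{-4}.$$
The noise $\zeta_B$ added to $\bar x_B$ has $\mathbf E\|\zeta_B\|_2^p\le(\sigma\sqrt m\,\rho_B)^p$. Our choice of $k$ gives
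$$(\sigma\sqrt m)^p\lesssim(m/L)^{\frac p2-\frac{p^2}{2p+1}}=(m/L)^{\frac p{4p+2}}=\sqrt{k/t}.$$
Hence
$$\operatorname{avg}_x\mathbf E\|\zeta_{B(x)}\|_2^p\lesssim\sqrt k\,R+n^{-3}.\tag{10}$$

Rounding to the nearest point of $D$ at most doubles the Euclidean distance to any record. So $\mathrm{dist}(x,y_B)\lesssim\|x-\bar x_B\|_2^p+\|\zeta_B\|_2^p$. By (7), (9) and (10), good transcripts contribute $O(\sqrt kR+n^{-3})$ to the expected error. The others contribute at most $\delta/2\le n^{-2}/2$. Since $\sqrt k=O(\kappa_p)$ and $n$ exceeds a large constant, the theorem follows. □

## 6. CONCLUSIONS / FUTURE DIRECTIONS

Within the ranges of Section 1.2, we have found the best factor by which private synthesis can track resampling on every data set. Under pure privacy it grows as the square root of the dimension. Under approximate privacy it grows as the sixth root for Euclidean data and the fifth root for Boolean data. These results do not conflict with the experiments of [19], which concern particular data sets. When $n$ is large, our hard examples place most of their records at one point.

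Three questions remain. The families of balls in Figure 1 may take exponential time to sample, and we do not know whether an efficient algorithm attains the same ratios. The term $\ln n$ in Theorem 3 comes from our small additive allowance, and might disappear if the allowance were of order $1/n$. Finally, doubling dimension determines the pure ratio, but the two cubes show that it does not determine the approximate one. It would be useful to identify the geometric quantity that does.
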